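# A note about finite variance and the consistency of the critical bandwidth for kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth is the smallest one for which a kernel density estimator has at most $k$ modes. We study when it tends to 0, for symmetric unimodal kernels with convex tails and for twice continuously differentiable densities with at most $k$ modes and nondegenerate stationary points. For smooth kernels, convergence in probability is equivalent to an explicit condition on the tails of the density and of the derivative of the kernel. Some kernel gives convergence in probability if and only if the density has a finite variance. When $k$ is the true number of modes, some kernel gives almost sure convergence if and only if $\int_0^\infty\sqrt{P(|X|>x)}\,dx<\infty$. For densities with an integrable second derivative and tails between normal and exponential, the Student kernel with two degrees of freedom gives an $L_1$ error $O_P(n^{-2/5}\log^3 n)$, and no smooth kernel with a finite variance reaches $n^{-2/5}$.

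## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with density $f$. The estimator of Rosenblatt (1956) and Parzen (1962), with kernel $K$ and bandwidth $h>0$, is
$$\hat f_{K,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).$$
Write $N(g)$ for the number of modes of a function $g$. If $f$ is believed to have at most $k$ modes, a natural choice of $h$ is the critical bandwidth of Silverman (1981),
$$h_{crit,k}=\inf\{h>0:\ N(\hat f_{K,h})\le k\}.\tag{1}$$

The resulting estimator can only be consistent if $h_{crit,k}\to0$. Futschik and Isogai (2006) studied its consistency for the Gaussian kernel. Coudret, Durrieu and Saracco (2012) raised the question for other kernels. They showed that the uniform kernel fails, because $h_{crit,k}$ is then nondecreasing in $n$.

The order $n^{-1/5}$ was obtained by Mammen, Marron and Fisher (1992) for the Gaussian kernel. Hall, Minnotte and Zhang (2004) obtained it for smooth compactly supported kernels and a variant of (1). Both papers require $f$ to have a bounded support with steep edges. Without this, the extreme observations are known to govern the critical bandwidth, which led Hall and York (2001) to count modes in a fixed interval only. Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) include the almost sure convergence of $h_{crit,k}$ to 0 among their assumptions.

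Here we keep definition (1) on the whole line and let the kernel vary. Under the regularity conditions of Section 2, we find the pairs $(K,f)$ with $K$ smooth for which $h_{crit,k}\to0$ (Theorem 1), and the densities for which a suitable kernel exists (Theorem 2). We then show that a heavy-tailed kernel brings the error within a logarithmic factor of the usual rate for normal and similar data (Theorem 3). We are not aware of earlier results of these kinds for general kernels.

The role of the variance can be guessed as follows. An extreme observation at $x$ creates a bump with slopes of order $1/(nh^2)$, while the bulk of the sample contributes a slope of order $|K'(x/h)|/h^2$ there. Since $n\approx1/P(|X|>x)$, the bulk hides the bump when $P(|X|>x)$ is small compared with $|K'(x/h)|$. But $\int_0^\infty u|K'(u)|\,du$ is finite, because $K$ is integrable.

## 2. Properties for kernels with convex tails

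We begin with some definitions. A compact interval $[s,t]$ is a *peak interval* of $g$ if it contains a point $r$ with $g(r)>\max(g(s),g(t))$. We define $N(g)$ as the largest number of peak intervals with disjoint interiors. This is the usual number of modes, a flat top being counted once.

Throughout, a **kernel** is a bounded even probability density that is nonincreasing on $[0,\infty)$ and convex near $+\infty$. This includes the uniform, Epanechnikov and Laplace kernels.

A kernel is **smooth** if it is $C^1$, if $K'$ is a primitive of a function $K''$ of bounded variation, and if $K'(u)<0$ whenever $u>0$ and $K(u)>0$. The biweight, triweight, Gaussian, logistic and Student kernels are smooth.

A density $f$ is **regular** if:

- $f$ is continuous on $\mathbb R$, and $\{f>0\}$ is an interval $(a,b)$, bounded or not;
- $f$ is $C^2$ on $(a,b)$;
- $f'$ has finitely many zeros in $(a,b)$, and $f''\ne0$ at each of them.

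Given a kernel, fix $u_0>0$ in an open half-line on which $K$ is convex, so large that $K(u_0)<K(0)$ and $|K'(u_0)|\le1$. Here $K'$ is the right derivative. Put
$$G(u)=\begin{cases}1,&u<u_0,\\ |K'(u)|,&u\ge u_0,\end{cases}\qquad \kappa=\min\Big(1,\frac{K(0)-K(u_0)}{u_0}\Big).$$
The function $G$ decreases to 0. Let $\xi$ be a random variable, independent of $X$, with $P(\xi>u)=G(u)$. Then $\xi\ge u_0$, and integration by parts gives
$$E\xi^2=u_0^2+2u_0K(u_0)+2\int_{u_0}^\infty K<\infty.\tag{2}$$

We write $\hat f_{crit}$ for the estimator with bandwidth $h_{crit,k}$, and set $\hat f_{crit}=0$ if $h_{crit,k}=\infty$. The probability space is taken to be complete. The first proposition reduces consistency to a question about the bandwidth.

**Proposition 1.** *Let $K$ be a continuous kernel and $f$ any density. Then $\|\hat f_{crit}-f\|_1\to0$ in probability if and only if $h_{crit,k}\to0$ in probability. The same equivalence holds for almost sure convergence.*

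See Appendix A.1 for the proof.

Since $N(\hat f_{K,h})$ need not be monotone in $h$, lower bounds on (1) require modes that persist over a whole range of bandwidths. We say that $X_l$ is *$H$-isolated* in the sample if
$$\sum_{i\le n,\ i\ne l}G\Big(\frac{|X_i-X_l|}{2H}\Big)<\kappa .$$

**Proposition 2.** *Let $K$ be any kernel. If $X_l$ is $H$-isolated, then $[X_l-hu_0,X_l+hu_0]$ is a peak interval of $\hat f_{K,h}$ for every $h\le H$. If $k+1$ observations are $H$-isolated, then $h_{crit,k}\ge H$.*

See Appendix A.2 for the proof.

Our criterion says that adding any multiple of $\xi$ makes each tail of $X$ much heavier. It requires that, for every $h>0$, as $x\to\infty$,
$$P(X>x)=o\big(P(X+h\xi>x)\big)\quad\text{and}\quad P(-X>x)=o\big(P(-X+h\xi>x)\big).\tag{3}$$
On a side where the support of $f$ is bounded, the requirement holds trivially.

**Theorem 1.** *Let $N(f)\le k<\infty$.*

*(i) For any kernel, condition (3) is necessary for $h_{crit,k}\to0$ in probability.*

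*(ii) It is also sufficient if $K$ is smooth and $f$ is regular. For the Gaussian kernel, it is sufficient without any regularity of $f$.*

See Appendix A.3 for the proof.

**Remark 1.** The result of Coudret et al. (2012) shows that (ii) needs some smoothness of $K$. Condition (3) takes simple forms in the familiar cases.

- If $K$ has compact support, $\xi$ can be taken constant. Then (3) says that $P(\pm X>x+\varepsilon)=o(P(\pm X>x))$ for every $\varepsilon>0$. This is the condition of Gnedenko (1943) for the stability of sample extremes. It implies (3) for every kernel.
- If $K$ is Gaussian and $Z$ is standard normal, then $cP(Z>u)\le G(u)\le CP(2Z>u)$ for some constants $c,C>0$. Hence $\xi$ may be replaced by $Z$ in (3).
- If $\xi$ has an exponential moment, then (3) fails for the logistic density. In particular, consistency with the Gaussian kernel does require a tail condition.

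We call $K$ *doubling* if $G(2u)\ge cG(u)$ for some $c>0$ and all $u>0$. For such kernels, both modes of convergence can be characterized.

**Proposition 3.** *Let $K$ be smooth and doubling, let $f$ be regular and let $k\ge N(f)$.*

*(i) $h_{crit,k}\to0$ in probability if and only if $P(|X|>x)=o(|K'(x)|)$ as $x\to\infty$.*

*(ii) $h_{crit,N(f)}\to0$ almost surely if and only if $E[1/G(|X|)]<\infty$.*

See Appendix A.4 for the proof.

For the Student kernel with $\nu$ degrees of freedom, the two conditions are $x^{\nu+2}P(|X|>x)\to0$ and $E|X|^{\nu+2}<\infty$. The Cauchy kernel thus gives strong consistency for every regular density with a third moment. The next theorem shows how far a choice of kernel can go.

**Theorem 2.** *Let $f$ be regular and let $k\ge N(f)$.*

*(i) There is a kernel for which $h_{crit,k}\to0$ in probability if and only if*
$$EX^2<\infty.$$
*If $EX^2=\infty$, then for no kernel is $h_{crit,k}$ even bounded in probability.*

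*(ii) There is a kernel for which $h_{crit,N(f)}\to0$ almost surely if and only if*
$$\int_0^\infty\sqrt{P(|X|>x)}\,dx<\infty.$$

*In both cases the kernel can be taken smooth, so that $\|\hat f_{crit}-f\|_1\to0$ in the same sense.*

See Appendix A.5 for the proof.

**Remark 2.** The kernel in Theorem 2 depends on the tails of $f$. Taking $w_j=(j+1)^{-2}$ in its construction gives a single kernel that is strongly consistent for all regular densities with $E[X^2\log^2(2+|X|)]<\infty$.

For rates of convergence, we consider tails between normal and exponential, in the sense that for some positive $c_0,C_0,x_0$,
$$c_0\le-\operatorname{sgn}(x)\,\frac{f'(x)}{f(x)}\le C_0|x|\qquad\text{for }|x|\ge x_0.\tag{4}$$
Normal and logistic densities and their finite mixtures satisfy (4).

**Theorem 3.** *Let $f$ be regular, positive on $\mathbb R$ and satisfy (4), and let $k\ge N(f)$.*

*(i) Let $K$ be smooth with $K(u)=O(|u|^{-3})$, as is the case when $K$ has a finite variance. Then, in probability,*
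$$n^{1/5}h_{crit,k}\to\infty\qquad\text{and}\qquad n^{2/5}\|\hat f_{crit}-f\|_1\to\infty .$$

*(ii) Let $K(u)=\frac12(1+u^2)^{-3/2}$, and let $f''$ be integrable. Then*
$$h_{crit,k}=O_P(n^{-1/5}\log n)\qquad\text{and}\qquad\|\hat f_{crit}-f\|_1=O_P(n^{-2/5}\log^3n).$$

See Appendix A.6 for the proof.

The logistic density illustrates these results. With the Gaussian kernel or any compactly supported kernel, its critical bandwidth does not tend to 0. With the kernel of Theorem 3(ii), a rescaled Student density with two degrees of freedom, it is estimated at the usual rate $n^{-2/5}$ up to a logarithmic factor. Part (i) shows that some loss is unavoidable for this kernel and for smooth kernels with a finite variance. We do not claim that the power of the logarithm is sharp.

On asymptotic grounds, this Student kernel is therefore preferable to the Gaussian one when (1) is used to estimate a density with unbounded support and light tails. When the variance is infinite, no kernel with convex tails makes the method consistent.

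## Appendix A. Proofs

We write $K_h=K(\cdot/h)/h$, $\hat f_h=\hat f_{K,h}$ and $f_h=f*K_h$. For smooth kernels we put $\psi=-K'$, so that $\psi=G$ on $[u_0,\infty)$. The true and empirical distribution functions are $F$ and $F_n$, with $\bar F=1-F$ and $\bar F_n=1-F_n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use two facts about an integrable function $g\ge0$ with $N(g)\le k$.

First, for $c>0$, the set $\{g>c\}$ is a union of at most $k$ intervals. Indeed, $k+1$ components would give $k+1$ peak intervals with disjoint interiors.

Second, $g$ is monotone near $\pm\infty$. To the right of a maximal family of peak intervals there is no further one. If $g(s)<g(r)$ for some $s<r$ in that region, then $g\ge g(r)>0$ on $[r,\infty)$, which contradicts integrability.

### A.1. Proof of Proposition 1

For continuous $K$, the set in (1) is closed in $(0,\infty)$. If $n>k$, then $h_{crit,k}>0$ almost surely by Proposition 2. Hence $N(\hat f_{crit})\le k$.

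The first step is a standard argument for shape-constrained densities (see Devroye and Lugosi, 2001). Given $\varepsilon>0$, choose $s=\sum_{l=1}^mc_l\mathbf 1_{I_l}$, with disjoint intervals $I_l$ and $c_l>0$, such that $\|f-s\|_1\le\varepsilon$. If $N(\hat f_h)\le k$, each set $I_l\cap\{\hat f_h\le c_l\}$ is a union of at most $k+1$ intervals. Therefore, with $I$ ranging over intervals,
$$\|\hat f_h-f\|_1=2\int(f-\hat f_h)_+\le2\varepsilon+2\int(s-\hat f_h)_+\le4\varepsilon+2m(k+1)\sup_I\Big|\int_I(f-\hat f_h)\Big|.$$
It follows that
$$\|\hat f_h-f\|_1\le4\varepsilon+4m(k+1)\big(\|F_n-F\|_\infty+\|F*K_h-F\|_\infty\big).\tag{5}$$
The last bracket tends to 0 almost surely when $n\to\infty$ and $h\to0$. This proves one direction.

Let $\varphi$, $\varphi_n$ and $\varphi_K$ be the characteristic functions of $f$, $F_n$ and $K$. Fix $t\neq0$ with $\varphi(t)\ne0$. Since $K$ is an even density, $1-\varphi_K(v)\ge c\min(v^2,1)$. Thus, for all $h$,
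$$\|\hat f_h-f\|_1\ge|\varphi_n(t)\varphi_K(ht)-\varphi(t)|\ge c\min(h^2,1)-|\varphi_n(t)-\varphi(t)|.\tag{6}$$
The last term tends to 0 almost surely, which proves the converse. ∎

### A.2. Proof of Proposition 2

Since $\kappa\le1$, we have $|X_i-X_l|\ge2Hu_0$ for $i\ne l$. If $h\le H$ and $|t-X_l|\le hu_0$, then
$$\frac{|t-X_i|}h\ge\frac{|X_i-X_l|}{2H}\ge u_0 .$$
For $v\ge u_0$, the kernel is $G(v)$-Lipschitz on $[v,\infty)$. Hence
$$nh\big(\hat f_h(X_l)-\hat f_h(X_l\pm hu_0)\big)\ge K(0)-K(u_0)-u_0\sum_{i\ne l}G\Big(\frac{|X_i-X_l|}{2H}\Big)>0 .$$
The intervals attached to different isolated observations have disjoint interiors, and the second claim follows. ∎

### A.3. Proof of Theorem 1

Part (i) follows from the next lemma, applied to $X$ or to $-X$.

**Lemma 1.** *Let $K$ be any kernel, $N(f)<\infty$ and $\epsilon\in(0,1)$. There are $\theta,p_0>0$, depending only on $K$, $k$ and $\epsilon$, with the following property. If $\bar F(x)>\epsilon P(X+h\xi>x)$ for arbitrarily large $x$, then*
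$$\limsup_{n\to\infty}P(h_{crit,k}\ge\theta h)\ge p_0 .$$

*Proof.* Let $x\to\infty$ along such values. Put $q=\bar F(x)$, $\eta=\epsilon\kappa/8$ and $n=\lfloor\eta/q\rfloor$. The probability that exactly $k+1$ observations exceed $x$ tends to $e^{-\eta}\eta^{k+1}/(k+1)!$. We condition on this event and on the indices of these observations.

Since $f$ is eventually nonincreasing and $\xi\ge u_0$,
$$hu_0f(x)\le P(X>x-hu_0)\le q/\epsilon.$$
The conditional density of each large observation is thus at most $1/(\epsilon hu_0)$. With probability at least $1/2$, their mutual distances all exceed $\delta h$, where $\delta=\epsilon u_0/(2(k+1)^2)$.

Next, $EG((x-X)/h)=P(X+h\xi>x)\le q/\epsilon$. For $q\le1/2$, the sum $\sum_{X_i\le x}G((x-X_i)/h)$ therefore has conditional mean at most $2nq/\epsilon\le\kappa/4$. It is less than $\kappa/2$ with probability at least $1/2$, independently of the large observations.

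Choose $\theta\le1/2$ with $kG(\delta/(2\theta))<\kappa/2$. When both events occur, the $k+1$ large observations are $\theta h$-isolated. Proposition 2 gives the claim with $p_0=e^{-\eta}\eta^{k+1}/(4(k+1)!)$. ∎

For part (ii), we first control the mean of the estimator.

**Lemma 2.** *Let $K$ be smooth and $f$ regular.*

*(a) As $h\to0$, $f_h'\to f'$ and $f_h''\to f''$ uniformly on compact subsets of $(a,b)$.*

*(b) Let $[\alpha,\beta]\subset(a,b)$ contain in its interior all zeros of $f'$ in $(a,b)$, and put $p=P(\alpha\le X\le\beta)$. There is $\beta'\in(\beta,b)$ such that, for all small $h$ and all $x\ge\beta'$,*
$$-h^2f_h'(x)\ge\int_0^{x-\beta}\psi(z/h)\big(f(x-z)-f(x+z)\big)\,dz+\frac p4\,\psi\Big(\frac{x-\alpha}h\Big).\tag{7}$$
*In particular, $f_h'<0$ on $[\beta',b]\cap\mathbb R$. The symmetric statements hold to the left of some $\alpha'\in(a,\alpha)$.*

*Proof.* (a) Let $\chi$ be a smooth cutoff with compact support in $(a,b)$, equal to 1 within distance $\delta$ of the given compact set. The first two derivatives of $(f\chi)*K_h$ converge uniformly to those of $f\chi$. On the compact set, those of $(f(1-\chi))*K_h$ are bounded by
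$$2\|f\|_\infty h^{-1}K(\delta/h)\qquad\text{and}\qquad2\|f\|_\infty h^{-2}G(\delta/h).$$
Both bounds tend to 0, because $uK(u)\to0$ and, by (2), $u^2G(u)\to0$.

(b) Choose $\beta'$ with $f(\beta')\le\frac12\min_{[\alpha,\beta]}f$ and $\bar F(\beta')\le p/4$. Let $h\le(\beta'-\beta)/u_0$. We have
$$-h^2f_h'(x)=\int_0^\infty\psi(z/h)\big(f(x-z)-f(x+z)\big)\,dz,$$
and $\psi(z/h)$ is nonincreasing for $z\ge x-\beta$.

On $[x-\beta,x-\alpha]$ we have $f(x+z)\le f(x-z)/2$, so this range contributes at least $\frac p2\psi((x-\alpha)/h)$. The range $z>x-\alpha$ contributes at least $-\bar F(\beta')\psi((x-\alpha)/h)$. This proves (7). For $x\le b$, the integral in (7) is positive because $f$ is strictly decreasing on $[\beta,b)$. ∎

Let $j=N(f)$, and let $a$ and $b$ be the endpoints of the support of $f$. Put $I_R=[-R,R]\cap[a,b]$, where $R$ is large and exceeds the absolute value of any finite endpoint.

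*Step 1: the center.* We claim that, for each small fixed $h$ and each such $R$,
$$\text{almost surely, for large }n,\ \hat f_h'\text{ has at most }2j-1\text{ zeros in }I_R.\tag{8}$$
If $K^{(r)}$ has bounded variation, integration by parts gives
$$\|\hat f_h^{(r)}-f_h^{(r)}\|_\infty\le Ch^{-r-1}\|F_n-F\|_\infty\to0\quad\text{almost surely}.$$

For smooth $K$ and regular $f$, we use this with $r=1,2$. The function $f'$ has $2j-1$ zeros in $[\alpha',\beta']$, all simple. By Lemma 2(a), $\hat f_h'$ eventually has the same number of zeros there. By Lemma 2(b), it eventually has none in the rest of $I_R$.

For the Gaussian kernel, we use the variation diminishing property (Schoenberg, 1950; Karlin, 1968, Chapter 5). It states that if $g\neq0$ is a bounded continuous function or a finite combination of point masses, then the number of real zeros of $g*K_h$, counted with multiplicity, is at most the number of sign changes of $g$.

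The step functions $m^{-1}\sum_{l=1}^{m^2}\mathbf 1\{f>l/m\}$ have at most $j$ modes and tend to $f$ in $L_1$. Their derivatives have at most $2j-1$ sign changes. Convolving and letting $m\to\infty$ shows that $f'_{h/\sqrt2}$ has at most $2j-1$ sign changes. Hence $f_h'=f'_{h/\sqrt2}*K_{h/\sqrt2}$ has at most $2j-1$ zeros, counted with multiplicity.

All derivatives of $\hat f_h$ converge uniformly. By Rolle's theorem, $r$ distinct zeros of $\hat f_h'$ can only converge to one point if that point is a zero of $f_h'$ of multiplicity at least $r$. Compactness of $I_R$ now gives (8).

Suppose that (8) holds and that $\hat f_h'$ is nonnegative to the left of $I_R$ and nonpositive to its right. Then $N(\hat f_h)\le j$, since $j+1$ peak intervals would force $2j+1$ zeros in $I_R$. These signs are automatic outside the range of the sample. By symmetry, it remains to treat $R\le x\le\max_iX_i$ when $b=\infty$.

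*Step 2: the tail.* There are $\tau,c_1,c_2>0$ such that
$$\psi(\tau+v)\ge c_1G(c_2v)\qquad\text{for all }v\ge0 .$$
If $K>0$ everywhere, take $\tau=u_0$, $c_1=\psi(2u_0)$ and $c_2=2$. If $K$ has support $[-u_1,u_1]$, take $\tau=u_1/3$, $c_1=\min_{[\tau,2\tau]}\psi$ and $c_2=\max(u_0,u_1)/\tau$.

With $c_3=c_1+\|\psi\|_\infty$, it follows that for every real $u$,
$$\psi(u)\ge c_1G(c_2(u-\tau))-c_3\mathbf 1\{u<\tau\}.$$
Put $y=x-\tau h$ and $h'=h/c_2$. Averaging over $u=(x-X_i)/h$ gives
$$-h^2\hat f_h'(x)\ge c_1E_\xi\bar F_n(y-h'\xi)-c_3\bar F_n(y),$$
where $E_\xi$ integrates over $\xi$ only.

We now use the linear bounds for the empirical distribution function (Shorack and Wellner, 1986, Chapter 10). For each $\varepsilon>0$ there is $\lambda$ such that, for all $n$, with probability at least $1-\varepsilon$,
$$\lambda^{-1}\bar F(t)\le\bar F_n(t)\le\lambda\bar F(t)\qquad\text{for all }t<\max_iX_i .$$
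On this event, for all $x\le\max_iX_i$,
$$-h^2\hat f_h'(x)\ge c_1\lambda^{-1}P(X+h'\xi>y)-c_3\lambda\bar F(y).$$
By (3), the right side is positive for all $x\ge R$, if $R$ is large enough in terms of $h$ and $\lambda$.

Since $\varepsilon$ is arbitrary, $P(N(\hat f_h)\le j)\to1$ for every small fixed $h$. Thus $h_{crit,k}\to0$ in probability. ∎

### A.4. Proof of Proposition 3

(i) By Theorem 1, we must show that (3) is equivalent to $P(|X|>x)=o(G(x))$. For large $x$, doubling gives
$$P(\pm X+h\xi>x)\ge P(\pm X>-x)\,G(2x/h)\ge cG(x),$$
with $c$ depending on $h$. This proves one direction.

Conversely, (3) with $h=1$ gives $\bar F(x)=o\big(\bar F(x/2)+G(x/2)\big)$. The locally bounded function $r=\bar F/G$ then satisfies $r(x)=o(r(x/2)+1)$. Induction over dyadic intervals shows that $r$ is bounded, and hence $r(x)\to0$. The left tail is treated in the same way.

(ii) Suppose that $E[1/G(|X|)]<\infty$, and fix a small $h$. By doubling, we can choose $R\ge2hu_0$ so large that
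$$P(|X|\le R/2)>\frac12,\qquad E\Big[\frac{\mathbf 1\{|X|>R\}}{G(2|X|/h)}\Big]<\frac1{2\|\psi\|_\infty}.$$
Almost surely, the empirical versions of both inequalities hold for large $n$.

The second one gives $\|\psi\|_\infty\bar F_n(x)<\frac12G(2x/h)$ for all $x\ge R$. Each observation in $[-R/2,R/2]$ satisfies $\psi((x-X_i)/h)\ge G(2x/h)$. Hence
$$-h^2\hat f_h'(x)\ge\tfrac12G(2x/h)-\|\psi\|_\infty\bar F_n(x)>0\qquad\text{for all }x\ge R.$$
With the symmetric bound and (8), this shows that $h_{crit,N(f)}\le h$ for large $n$, almost surely.

The converse rests on a lemma that holds for all kernels.

**Lemma 3.** *Let $K$ be any kernel, let $f$ be regular, and put $\gamma(y)=EG(|y-X|/2)$. If $h_{crit,N(f)}\to0$ almost surely, then $E[1/\gamma(X)]<\infty$.*

*Proof.* Suppose that the expectation is infinite. Put $A_n=\{y:n\gamma(y)\le\kappa/2\}$. Then $\sigma_m=\sum_{n\le m}P(X\in A_n)\to\infty$.

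Let $E_n$ be the event that $X_n\in A_n$ and that $X_n$ is 1-isolated in $X_1,\dots,X_n$. Put $Z_n=P(E_n\mid X_1,\dots,X_{n-1})$. Then $Z_n\le P(X\in A_n)$, and Markov's inequality, applied conditionally on $X_n$, gives $EZ_n\ge P(X\in A_n)/2$.

It follows that $P(\sum_{n\le m}Z_n\ge\sigma_m/4)\ge1/3$ for every $m$, so $P(\sum_nZ_n=\infty)\ge1/3$. By Lévy's extension of the Borel–Cantelli lemma, infinitely many $E_n$ occur almost surely on the event $\{\sum_n Z_n=\infty\}$.

Take such an outcome on which also $h_{crit,N(f)}\to0$ and $\|F_n-F\|_\infty\to0$. Since $\gamma(y)\ge P(|X-y|<2u_0)$, the function $\gamma$ is bounded away from 0 on bounded subsets of the support. Hence $|X_n|\to\infty$ along the indices for which $E_n$ occurs.

Choose $h_n\to0$ with $N(\hat f_{h_n})\le N(f)$. By (5), $\hat f_{h_n}\to f$ in $L_1$, and so almost everywhere along a subsequence of those indices. The continuous function $f$ has $N(f)$ disjoint peak intervals whose defining points can be taken in the set of convergence. These are eventually peak intervals of $\hat f_{h_n}$. Proposition 2 provides one more around $X_n$, which is a contradiction. ∎

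If $h_{crit,N(f)}\to0$ almost surely, then part (i) and doubling give
$$\gamma(y)\le G(|y|/4)+P(|X|>|y|/2)\le CG(|y|).$$
Lemma 3 then gives $E[1/G(|X|)]<\infty$. ∎

### A.5. Proof of Theorem 2

*Necessity in (i).* Let $K$ be any kernel. By symmetry, we may suppose that $EX_+^2=\infty$. Fix $h>0$, and assume that $\bar F(x)\le\frac14P(X+h\xi>x)$ for all $x\ge x_1$, where $x_1>0$. The truncated moment
$$m(T)=E\min(X_+,T)^2=\int_0^T2x\bar F(x)\,dx$$
then satisfies
$$m(T)\le x_1^2+\tfrac14E\big(\min(X_+,T)+h\xi\big)^2\le x_1^2+\tfrac12m(T)+\tfrac12h^2E\xi^2 .$$
By (2), $m(T)$ is bounded, which is a contradiction.

Lemma 1 therefore applies with $\epsilon=1/4$ and every $h>0$. Its constants do not depend on $h$, so $h_{crit,k}$ is not bounded in probability.

*Necessity in (ii).* Suppose that $h_{crit,N(f)}\to0$ almost surely for some kernel. We have just shown that $EX^2<\infty$. Thus
$$\int|y|\gamma(y)\,dy=2E\int|X+2v|\,G(|v|)\,dv\le4E|X|\,E\xi+4E\xi^2<\infty .$$
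By Lemma 3 and the Cauchy–Schwarz inequality,
$$\Big(\int\sqrt{|y|f(y)}\,dy\Big)^2\le E\Big[\frac1{\gamma(X)}\Big]\int|y|\gamma(y)\,dy<\infty .$$
Choose $j_0$ so that $f$ is nonincreasing on $[2^{j_0-1},\infty)$. For $j\ge j_0$ we have $\bar F(2^j)\le\sum_{l\ge j}2^lf(2^l)$. Hence
$$\sum_{j\ge j_0}2^j\sqrt{\bar F(2^j)}\le2\sum_{l\ge j_0}2^{3l/2}\sqrt{f(2^l)}\le C\int\sqrt{|y|f(y)}\,dy<\infty .$$
The same bound holds for the left tail, and the integral in (ii) is finite.

*Sufficiency.* Let $(w_j)_{j\ge0}$ be positive and summable, and put
$$g_j=4^{-j}\sum_{l\ge0}2^{-|j-l|}w_l .$$
Then
$$g_j\ge4^{-j}w_j,\qquad\sum_j4^jg_j<\infty,\qquad\frac18\le\frac{g_{j+1}}{g_j}\le\frac12.$$
Let $\psi_0$ be the piecewise linear function through $(0,0)$ and the points $(2^j,g_j)$. Since $\int_0^\infty u\psi_0(u)\,du<\infty$, a multiple of $u\mapsto\int_{|u|}^\infty\psi_0$ is a density $K$.

This density is convex on $[1,\infty)$. The slopes of $\psi_0$ are absolutely summable, so $K''$ has bounded variation. Thus $K$ is a smooth doubling kernel, with $G\ge cg_j$ on $[2^j,2^{j+1}]$.

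Put $p_j=P(|X|>2^j)$. If $EX^2<\infty$, then $\sum4^jp_j<\infty$, and we can choose a summable sequence with $4^jp_j=o(w_j)$. Then $p_j=o(g_j)$, and Proposition 3(i) applies.

If the integral in (ii) is finite, the sequence $w_j=2^j\sqrt{p_j}+2^{-j}$ is summable. With this choice,
$$E\Big[\frac1{G(|X|)}\Big]\le C+C\sum_j\frac{p_j}{g_j}\le C+C\sum_j2^j\sqrt{p_j}<\infty,$$
and Proposition 3(ii) applies. The last assertion of the theorem follows from Proposition 1. ∎

### A.6. Proof of Theorem 3

Put $L=\log n$ and $B=2/c_0$. By (4), $f(x)\le Ce^{-c_0|x|}$, so $\max_i|X_i|\le BL$ with probability tending to 1. Also by (4), for large $x$, the density is bounded above and below by constant multiples of $f(x)$ on $[x-1/x,x+2/x]$. In particular, $f(x)/\bar F(x)\le Cx$.

**Part (i).** Fix $M>0$. We show that $P(h_{crit,k}<Mn^{-1/5})\to0$. The assertion on the error then follows from (6), whose last term is $O_P(n^{-1/2})$. Constants may depend on $M$ and $k$.

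*Step 1: bandwidths below $n^{-1/3}$.* The variables $-\log\bar F(X_i)$ are standard exponential, so their top $k+1$ spacings are exponential with means $1,1/2,\dots,1/(k+1)$. By the bound on $f/\bar F$, the top $k+1$ spacings of the sample exceed $L^{-2}$ with probability tending to 1.

Convexity gives $G(u)\le2K(u/2)/u=O(u^{-4})$ for large $u$. With $H=n^{-1/3}$, we get
$$nG\big(L^{-2}/(2H)\big)=O(n^{-1/3}L^8)\to0.$$
The $k+1$ largest observations are then $H$-isolated, so $h_{crit,k}\ge n^{-1/3}$ with probability tending to 1.

It remains to exclude $h\in\mathcal H=[n^{-1/3},Mn^{-1/5}]$. Choose $x=x_n\to\infty$ such that
$$\rho:=f(x)=n^{-2/5}x^{-3}.$$
Then $x\le CL$. Put $J=[x,x+1/x]$ and $V(h)=\int_J|\hat f_h'|$. We derive incompatible bounds on $V(h)$.

*Step 2: upper bound when there are at most $k$ modes.* Let $t\in J$ and $h\in\mathcal H$. Split $f_h(t)=\int K_h(z)f(t-z)\,dz$ at $|z|=1/x$ and $|z|=x/2$. Since $K_h(z)\le Ch^2|z|^{-3}$,
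$$f_h(t)\le C\rho+Ch^2x^2e^{-c_0x/2}+Ch^2x^{-3}\le C\rho .$$
The variable $nh\hat f_h(t)$ is a sum of independent terms in $[0,K(0)]$, and $nh\rho\ge n^{1/4}$ for large $n$. Bernstein's inequality gives $P(\hat f_h(t)>2C\rho)\le\exp(-cn^{1/4})$.

The partial derivatives of $\hat f_h(t)$ in $t$ and $h$ are $O(h^{-2})=O(n)$. A grid of mesh $n^{-2}$ thus shows that $\hat f_h(t)\le C\rho$ on $J\times\mathcal H$, with probability tending to 1.

If $N(\hat f_h)\le k$, each set $\{\hat f_h>c\}$ has at most $2k$ boundary points. Integrating over $c$ gives
$$V(h)\le2k\sup_J\hat f_h\le C\rho.\tag{9}$$

*Step 3: lower bound.* Condition on the set of indices $i$ with $X_i\in J$ and on all the other observations. With probability tending to 1, the number $m$ of these indices lies between two constant multiples of $n\rho/x$. The corresponding observations $Y_1,\dots,Y_m$ are independent, with a density on $J$ between $cx$ and $Cx$.

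For $t$ in the middle half of $J$, put $W_i=K'((t-Y_i)/h)$. Then $EW_i^2\ge cxh$ and $|EW_i|\le Cxh$. Since $xh\to0$, we have $\operatorname{Var}W_i\ge cxh$.

Let $S=\sum_i(W_i-W_i')$, where the $W_i'$ are independent copies. Then $\sigma^2=ES^2\ge cn\rho h\ge1$ and $ES^4\le3\sigma^4+C\sigma^2$. Hölder's inequality gives $E|S|\ge\sigma^3/(ES^4)^{1/2}\ge c\sigma$. Moreover, $E|d+\sum_iW_i|\ge\frac12E|S|$ for any constant $d$. The conditional mean of $V(h)$ is therefore at least
$$\mu(h)=\frac cx\sqrt{\frac\rho{nh^3}},\qquad\text{and}\qquad\mu(h)\ge c'\rho\sqrt x .$$

Changing one $Y_i$ changes $V(h)$ by at most $4K(0)/(nh)$. The bounded differences inequality (McDiarmid, 1989) bounds the conditional probability of $V(h)<\mu(h)/2$ by
$$\exp\Big(-c\,\frac{\mu(h)^2n^2h^2}m\Big)\le\exp\Big(-\frac c{xh}\Big)\le\exp(-n^{1/6}).$$

Convexity of the tails gives $\int|uK''(u)|\,du<\infty$. So $V$ is Lipschitz on $\mathcal H$ with constant $O(n)$. A grid of mesh $n^{-2}$ shows that $V(h)\ge c\rho\sqrt x$ for all $h\in\mathcal H$, with probability tending to 1. Since $x\to\infty$, (9) fails for every $h\in\mathcal H$. This proves (i).

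**Part (ii).** We first show that $P(N(\hat f_h)\le N(f))\to1$ for $h=An^{-1/5}L$, if the constant $A$ is large. Apply Lemma 2 with $\alpha\le-x_0$ and $\beta\ge x_0$.

*Step 1: the center.* For $r=1,2$, the variables $K^{(r)}((t-X_i)/h)$ are bounded and have variance $O(h)$. For fixed $\varepsilon\in(0,1)$, Bernstein's inequality gives
$$P\big(|\hat f_h^{(r)}(t)-f_h^{(r)}(t)|>\varepsilon\big)\le2\exp(-c\varepsilon^2nh^5).$$
Here $nh^5=A^5L^5$, and these functions of $t$ are Lipschitz with constant $O(n)$. A grid of mesh $n^{-2}$ gives uniform convergence in probability on $[\alpha',\beta']$. By Lemma 2(a), $\hat f_h'$ has exactly $2N(f)-1$ zeros there, with probability tending to 1.

*Step 2: the tail.* For $x\in[\beta',BL]$, put
$$s(x)=E\psi\Big(\frac{x-X}h\Big)=-h^2f_h'(x),\qquad v(x)=E\psi\Big(\frac{x-X}h\Big)^2.$$
For this kernel, $\psi(u)=\frac32u(1+u^2)^{-5/2}$. The last term of (7) gives
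$$s(x)\ge c(h/x)^4\qquad\text{and}\qquad\psi((x-\beta)/h)\le Cs(x).$$
For $0\le z\le x-\beta$, condition (4) gives $f(x+z)\le e^{-2c_0z}f(x-z)$. Since $\psi(z/h)\le C\min(z,1)/h$, we obtain
$$\psi(z/h)f(x-z)\le\frac Ch\big(f(x-z)-f(x+z)\big).$$
Using (7) again,
$$v(x)\le2\int_0^{x-\beta}\psi(z/h)^2f(x-z)\,dz+\psi\Big(\frac{x-\beta}h\Big)^2\le\frac{Cs(x)}h .$$
Bernstein's inequality now yields
$$P\big(-h^2\hat f_h'(x)\le s(x)/2\big)\le\exp\big(-cnh\,s(x)\big)\le\exp(-cnh^5/L^4)=n^{-cA^5},$$
where $c$ does not depend on $A$.

Take $A$ with $cA^5>3$. The function $h^2\hat f_h'$ is $C/h$-Lipschitz and $s(x)\ge cn^{-4/5}$. A grid of mesh $n^{-2}$ shows that $\hat f_h'<0$ on $[\beta',BL]$, with probability tending to 1. The left tail is symmetric, and the sign of $\hat f_h'$ is automatic beyond the sample. Together with (i), this gives
$$P\big(n^{-1/5}\le h_{crit,k}\le An^{-1/5}L\big)\to1 .$$

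*Step 3: the error.* Let $h$ range over $[n^{-1/5},An^{-1/5}L]$. Since $K$ is even,
$$\|f_h-f\|_1\le\int K_h(z)\min\big(\tfrac12z^2\|f''\|_1,\,2\big)\,dz\le Ch^2\log(1/h)\le Cn^{-2/5}L^3 .$$
Put $g=f*\big(h^{-1}K^2(\cdot/h)\big)$. Then $\operatorname{Var}\hat f_h(t)\le g(t)/(nh)$, and $\int(1+t^2)g(t)\,dt\le C$. By the Cauchy–Schwarz inequality,
$$E\|\hat f_h-f_h\|_1\le(nh)^{-1/2}\int\sqrt g\le Cn^{-2/5}.$$
Changing one observation changes $\|\hat f_h-f_h\|_1$ by at most $2/n$. As in Devroye and Lugosi (2001), the bounded differences inequality shows that this norm exceeds its mean by $n^{-2/5}$ with probability at most $\exp(-n^{1/5}/2)$.

The norm is $O(n^{1/5})$-Lipschitz in $h$, so a grid of mesh $n^{-2}$ gives $\sup_h\|\hat f_h-f_h\|_1=O_P(n^{-2/5})$. Adding the bias bound completes the proof. ∎

## References

Ameijeiras-Alonso, J., Crujeiras, R. M., and Rodríguez-Casal, A. (2019). Mode testing, critical bandwidth and excess mass. *TEST* **28** 900–919.

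Coudret, R., Durrieu, G., and Saracco, J. (2012). A note about the critical bandwidth for a kernel density estimator with the uniform kernel. Preprint.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Futschik, A. and Isogai, E. (2006). On the consistency of kernel density estimates under modality constraints. *Statist. Probab. Lett.* **76** 431–437.

Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une série aléatoire. *Ann. of Math.* **44** 423–453.

Hall, P., Minnotte, M. C., and Zhang, C. (2004). Bump hunting with non-Gaussian kernels. *Ann. Statist.* **32** 2124–2141.

Hall, P. and York, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* **11** 515–536.

Karlin, S. (1968). *Total Positivity, Volume I*. Stanford University Press.

Mammen, E., Marron, J. S., and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91** 115–132.

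McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

Schoenberg, I. J. (1950). On Pólya frequency functions II: Variation diminishing integral operators of the convolution type. *Acta Sci. Math. (Szeged)* **12** 97–106.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43** 97–99.
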